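\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand\V[1]{\mathbf{#1}}
\newcommand\B[1]{\boldsymbol{#1}}
\newcommand\set[1]{\mathcal{#1}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tf}{\mathrm{T}_{\mathrm{f}}}

\begin{document}

\title{A Nearest-Point Proof of Maximum Entropy Duality
for Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) have the smallest worst-case expected loss
over the distributions that meet given constraints on expectations. Mazuelas,
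Shen, and P\'erez showed that, for general convex losses, one convex program
yields both an MRC and the maximum generalized entropy. This paper gives a
short, self-contained proof of their theorem. We form one convex set from the
losses and the constraints, and show that its shortest vector, once
normalized, is a feasible distribution of nearly maximum entropy. The proof
invokes no minimax theorem, duality theorem, or conjugate function. We also
determine exactly when the theorem holds for losses that take infinite values,
and deduce its versions with fixed marginals.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he generalized} entropy of a distribution is the least
expected loss available to a decision maker who knows that distribution.
Maximizing it over an uncertainty set extends the principle of Jaynes
\cite{Jay} to arbitrary losses, and is dual to minimizing the worst-case
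expected loss \cite{GruDaw}. In supervised classification, this duality
underlies methods that fix the marginal of the instances \cite{FarTse,Bon}
as well as methods that constrain only expectations
\cite{MazZanPer,MSP,MazRomGru}.

The main theorem of Mazuelas, Shen, and P\'erez \cite[Thm.~2]{MSP} treats
general convex losses. It states that a solution of a certain convex program
determines a minimax risk classifier (MRC), and that the optimal value is the
maximum entropy. The proof in \cite{MSP} introduces an auxiliary game, applies
a minimax theorem twice, computes the conjugate of the negative entropy, and
invokes strong Lagrange duality. A later proof for the 0-1-loss
\cite{MazRomGru} reaches the minimax risk through Fenchel duality, after which
a minimax theorem is still needed to reach the maximum entropy.

This paper shows that both assertions follow from minimizing the Euclidean
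norm over one convex set. Nearest-point arguments are classical
\cite{NeuMor,Dax}. Our contribution is a choice of set for which a single such
argument replaces all the tools above. Specifically, the results are the
following.
\begin{itemize}
\item We prove \cite[Thm.~2]{MSP} using only compactness in Euclidean space
and the expansion of a square.
\item We show that the distributions built in the proof converge to the
maximum entropy distribution of least norm.
\item We characterize when the theorem holds for losses with infinite values.
It holds for every loss studied in \cite{MSP}, but it can fail for other
losses if $0\cdot\infty$ is read as $0$.
\item We obtain the results for fixed marginals \cite[Thms.~5--7]{MSP} as one
corollary.
\end{itemize}

\emph{Notation:} $\Delta(\set{Z})$ is the probability simplex on a finite set
$\set{Z}$; real functions on $\set{Z}$, including distributions, are treated
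as vectors, so that $\p^\tr\V{c}$ is the expectation of $\V{c}$ under $\p$;
the inequalities $\preceq$ and $\succeq$, the absolute value $|\V{c}|$, and
the positive part $\V{c}_+$ act on each component; $\|\V{c}\|$ is the
Euclidean norm; $\V{1}$ is the all-ones vector; and $\V{e}_i$ is the $i$-th
standard basis vector.

\section{Theoretical framework}

This section recalls the setting of \cite{MSP} and makes explicit how
infinite losses enter the entropy.

\subsection{Generalized entropies and MRCs}

Instances and labels range over finite sets $\set{X}$ and $\set{Y}$. A
\emph{classification rule} $\h$ assigns a distribution
$\h(\cdot|x)\in\Delta(\set{Y})$ to each instance, and $\T$ denotes the set of
rules. We fix a \emph{score}
$L:\Delta(\set{Y})\times\set{Y}\to(-\infty,\infty]$ that is convex in its
first argument. The loss vector and the expected loss of $\h$ are
\begin{align*}
\B{\ell}_\h(x,y)&=L(\h(\cdot|x),y)\\
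\ell(\h,\p)&=\sum_{x,y}\p(x,y)\,\B{\ell}_\h(x,y).
\end{align*}
A \emph{feature mapping} $\Phi:\set{X}\times\set{Y}\to\mathbb{R}^m$ and
vectors $\V{a},\V{b}\in\mathbb{R}^m$ define the compact
\emph{uncertainty set}
\begin{equation*}
\set{U}=\{\p\in\Delta(\set{X}\times\set{Y}):\
\V{a}\preceq\mathbb{E}_\p\{\Phi\}\preceq\V{b}\}.
\end{equation*}
With $\B{\tau}=(\V{b}+\V{a})/2$ and $\B{\lambda}=(\V{b}-\V{a})/2$, its
constraints read $|\mathbb{E}_\p\{\Phi\}-\B{\tau}|\preceq\B{\lambda}$.

\begin{definition}
The \emph{$\ell$-entropy} of $\p$ and the \emph{maximum $\ell$-entropy} over
$\set{U}$ are
\begin{equation*}
H_\ell(\p)=\inf_{\h\in\T}\ell(\h,\p),\qquad
H_\ell(\set{U})=\sup_{\p\in\set{U}}H_\ell(\p).
\end{equation*}
An \emph{$\ell$-MRC} for $\set{U}$ is a minimizer over $\T$ of
$\sup_{\p\in\set{U}}\ell(\h,\p)$.
\end{definition}

\subsection{Rules with finite losses}

Let $\Tf$ be the set of rules whose losses are all finite, and let
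\begin{equation*}
\set{L}=\{\V{c}\in\mathbb{R}^{\set{Y}}:\
\V{c}+L(\q,\cdot)\preceq\V{0}\text{ for some }\q\in\Delta(\set{Y})\}.
\end{equation*}
The proof in \cite[App.~A]{MSP} expresses the entropy through the support
function of $\set{L}$. That step amounts to the identity
\begin{equation}\label{finite}
H_\ell(\p)=\inf_{\h\in\Tf}\ell(\h,\p)
\end{equation}
which is trivial for real-valued scores. For other scores it depends on the
meaning of $0\cdot\infty$, which \cite{MSP} leaves implicit.

\begin{proposition}\label{prop}
If $0\cdot\infty=\infty$, identity \eqref{finite} holds for every $\p$ and
every score. If $0\cdot\infty=0$, it holds for every $\p$ provided that
$L(\q,\cdot)$ is finite whenever $\q$ has no zero component.
\end{proposition}
\begin{IEEEproof}
In the first case, rules outside $\Tf$ have infinite expected loss. In the
second, let $\h_0$ be the uniform rule. For $\h\in\T$ and $0<s<1$, the rule
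$(1-s)\h+s\h_0$ lies in $\Tf$ and has expected loss at most
$(1-s)\ell(\h,\p)+s\ell(\h_0,\p)$. Now let $s\to0$.
\end{IEEEproof}

Thus \eqref{finite} holds under either reading for the 0-1-loss, the log-loss,
the $\alpha$-losses, and the log-relative loss.

\section{Maximum entropy duality with constraints on expectations}
\label{sec-main}

This section contains the whole proof of the main theorem. The convex program
of \cite{MSP} is
\begin{align*}
\mathscr{P}:\quad\min_{\B{\mu},\B{\eta},\nu}\quad&
\B{\lambda}^\tr\B{\eta}-\B{\tau}^\tr\B{\mu}-\nu\\
\text{s.t.}\quad&
\Phi(x,\cdot)^\tr\B{\mu}+\nu\V{1}\in\set{L},\quad\forall x\in\set{X}\\
&\B{\eta}\succeq|\B{\mu}|
\end{align*}
where $\B{\mu},\B{\eta}\in\mathbb{R}^m$, $\nu\in\mathbb{R}$, and
$\Phi(x,\cdot)^\tr\B{\mu}$ is the function
$y\mapsto\Phi(x,y)^\tr\B{\mu}$.

\subsection{The cone of constraints}

Let $\set{G}$ be the set of functions
\begin{equation}\label{cone}
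\V{g}(x,y)=(\Phi(x,y)-\B{\tau})^\tr\B{\mu}+\B{\lambda}^\tr\B{\eta},
\qquad\B{\eta}\succeq|\B{\mu}|.
\end{equation}
It is a convex cone that contains $\V{0}$, and it describes both $\set{U}$
and $\mathscr{P}$.

\begin{lemma}\label{lem}
A distribution $\p$ lies in $\set{U}$ if and only if $\p^\tr\V{g}\geq0$ for
all $\V{g}\in\set{G}$. Moreover, $\mathscr{P}$ can be rewritten as
\begin{equation}\label{rewrite}
\min_{\h\in\Tf,\ \V{g}\in\set{G},\ v\in\mathbb{R}}\ v
\qquad\text{s.t.}\quad\B{\ell}_\h+\V{g}\preceq v\V{1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\p\in\set{U}$, then $\B{\lambda}\succeq\V{0}$ and
$\p^\tr\V{g}\geq\B{\lambda}^\tr(\B{\eta}-|\B{\mu}|)\geq0$. Conversely, the
choices $\B{\mu}=\pm\V{e}_i$, $\B{\eta}=\V{e}_i$ give the constraints of
$\set{U}$.

Choosing one $\q$ for each $x$ is choosing a rule. Hence the first constraint
of $\mathscr{P}$ says that some rule $\h$, necessarily in $\Tf$, satisfies
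$\B{\ell}_\h(x,y)+\Phi(x,y)^\tr\B{\mu}+\nu\leq0$ for all $x,y$. Replace the
variable $\nu$ by the objective
$v=\B{\lambda}^\tr\B{\eta}-\B{\tau}^\tr\B{\mu}-\nu$. Then
\begin{equation}\label{subst}
\Phi(x,y)^\tr\B{\mu}+\nu=\V{g}(x,y)-v
\end{equation}
which gives \eqref{rewrite}.
\end{IEEEproof}

\subsection{MRCs from a nearest point}

The second part of the next result is \cite[Thm.~2]{MSP}.
Section~\ref{sec-scope} shows that making \eqref{finite} explicit excludes no
case in which that theorem is true.

\begin{theorem}\label{main}
Let $\B{\mu}^*,\B{\eta}^*,\nu^*$ solve $\mathscr{P}$, with value
\begin{equation*}
v^*=\tfrac12(\V{b}-\V{a})^\tr\B{\eta}^*
-\tfrac12(\V{b}+\V{a})^\tr\B{\mu}^*-\nu^*
\end{equation*}
and let $\h^*$ be any rule such that, for all $x$ and $y$,
\begin{equation}\label{rule}
\B{\ell}_{\h^*}(x,y)+\Phi(x,y)^\tr\B{\mu}^*+\nu^*\leq0.
\end{equation}
Then there is a distribution $\p^\circ\in\set{U}$ with
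\begin{equation}\label{saddle}
\ell(\h^*,\p)\leq v^*\leq\ell(\h,\p^\circ),
\quad\forall\p\in\set{U},\ \h\in\Tf.
\end{equation}
If \eqref{finite} holds at one such $\p^\circ$, as it does in both cases of
Proposition~\ref{prop}, then $\h^*$ is an $\ell$-MRC for $\set{U}$ and
$H_\ell(\set{U})=H_\ell(\p^\circ)=v^*$.
\end{theorem}
\begin{IEEEproof}
By \eqref{subst} and \eqref{rule}, we have
$\B{\ell}_{\h^*}+\V{g}^*\preceq v^*\V{1}$ for some $\V{g}^*\in\set{G}$. So
$\h^*\in\Tf$, and taking expectations under $\p\in\set{U}$ gives the left
inequality in \eqref{saddle}, because $\p^\tr\V{g}^*\geq0$.

For the right inequality, fix $t<v^*$ and let
$\set{K}\subset\mathbb{R}^{\set{X}\times\set{Y}}$ be the closure of
\begin{equation*}
\{\V{c}:\ \V{c}\succeq\B{\ell}_\h+\V{g}-t\V{1}
\text{ for some }\h\in\Tf,\ \V{g}\in\set{G}\}.
\end{equation*}
This set is nonempty, and it is convex because $L$ and $\set{G}$ are. Let
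$\V{u}$ be a vector of least norm in $\set{K}$. By \eqref{rewrite}, each vector
in $\set{K}$ has a component that is at least $v^*-t$, so $\V{u}\neq\V{0}$.
Also $\V{u}\succeq\V{0}$, since otherwise $\V{u}_+\in\set{K}$ would be
shorter. Hence
\begin{equation}\label{pt}
\p_t=\V{u}/(\V{1}^\tr\V{u})
\end{equation}
is a distribution.

For $\V{c}\in\set{K}$ and $0<s<1$ we have
$\|\V{u}+s(\V{c}-\V{u})\|^2\geq\|\V{u}\|^2$. Expanding, dividing by $s$, and
letting $s\to0$ gives
\begin{equation}\label{angle}
\V{u}^\tr\V{c}\geq\|\V{u}\|^2>0.
\end{equation}
With $\V{c}=\B{\ell}_\h+\V{g}-t\V{1}$, this yields
\begin{equation}\label{key}
\ell(\h,\p_t)+\p_t^\tr\V{g}>t,
\quad\forall\h\in\Tf,\ \V{g}\in\set{G}.
\end{equation}
Since $\V{g}$ can be multiplied by any positive number, \eqref{key} forces
$\p_t^\tr\V{g}\geq0$ on $\set{G}$, that is, $\p_t\in\set{U}$. Taking
$\V{g}=\V{0}$ gives $\ell(\h,\p_t)>t$ for all $\h\in\Tf$. So any limit point
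$\p^\circ\in\set{U}$ of $\p_t$ as $t\uparrow v^*$ satisfies \eqref{saddle}.

Finally, \eqref{saddle} and \eqref{finite} at $\p^\circ$ give
\begin{equation*}
H_\ell(\p)\leq\ell(\h^*,\p)\leq v^*\leq H_\ell(\p^\circ)\leq\ell(\h,\p^\circ)
\end{equation*}
for all $\p\in\set{U}$ and $\h\in\T$. Therefore
$H_\ell(\set{U})=H_\ell(\p^\circ)=v^*$. In addition, the worst-case expected
loss is at most $v^*$ for $\h^*$ and at least $v^*$ for every rule, so $\h^*$
is an $\ell$-MRC.
\end{IEEEproof}

\begin{remark}
Two hypotheses of \cite{MSP} were not needed. Lower semi-continuity of $L$
plays no role, and $\set{U}\neq\emptyset$ follows from the existence of a
solution of $\mathscr{P}$. No interior point is required either, so the proof
covers $\V{a}=\V{b}$ and sets $\set{U}$ that lie in the boundary of the
simplex.
\end{remark}

The vector $\V{u}$ can be read as the least-squares residual of an attempt to
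satisfy the constraints in \eqref{rewrite} at the unattainable level $t$. The
next result identifies the limit of the normalized residuals.

\begin{corollary}\label{cor-limit}
In the setting of Theorem~\ref{main}, suppose that \eqref{finite} holds on
$\set{U}$. As $t\uparrow v^*$, the distributions $\p_t$ in \eqref{pt} converge
to the maximizer of $H_\ell$ over $\set{U}$ that has least Euclidean norm.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apd-limit}.
\end{IEEEproof}

\subsection{Exact scope for infinite losses}\label{sec-scope}

The condition in the last sentence of Theorem~\ref{main} is necessary. Suppose
that the maximum of $H_\ell$ over $\set{U}$ equals $v^*$, as asserted in
\cite[Thm.~2]{MSP}, and let $\p^\circ$ be a maximizer. Then
\begin{equation*}
v^*=H_\ell(\p^\circ)\leq\inf_{\h\in\Tf}\ell(\h,\p^\circ)
\leq\ell(\h^*,\p^\circ)\leq v^*
\end{equation*}
so $\p^\circ$ satisfies both \eqref{saddle} and \eqref{finite}. The following
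example shows that, when $0\cdot\infty=0$, convexity and lower semi-continuity
alone do not ensure the condition.

\emph{Example:} take a single instance, $\set{Y}=\{1,2\}$, and
\begin{equation*}
L(\q,1)=\begin{cases}0&\text{if }\q(1)\geq\frac12\\
\infty&\text{otherwise,}\end{cases}
\qquad L(\q,2)=\q(1).
\end{equation*}
This score is convex and lower semi-continuous. Let $\Phi$ be the indicator of
label $1$ and let $a=b=0$, so that $\set{U}$ contains only the point mass at
label $2$. The constraints of $\mathscr{P}$ force $-\nu\geq\q(1)\geq1/2$. Hence
$(\mu^*,\eta^*,\nu^*)=(0,0,-1/2)$ is a solution, $v^*=1/2$, and the uniform
rule satisfies \eqref{rule}. That rule has expected loss $1/2$ on $\set{U}$,
whereas the rule with $\q(1)=0$ has expected loss $0$. So the uniform rule is
not an MRC, and $H_\ell(\set{U})=0\neq v^*$.

\section{Maximum entropy duality with fixed marginals}

This section shows that constraints on marginals need no further duality
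argument. Let $\bar{\p}$ be a reference distribution, and let $\set{W}$ be a
linear space of real functions on $\set{X}\times\set{Y}$ that contains the
constants. Consider the uncertainty set
\begin{equation*}
\set{U}_{\set{W}}=\{\p\in\set{U}:\
\p^\tr\V{w}=\bar{\p}^\tr\V{w},\ \forall\V{w}\in\set{W}\}
\end{equation*}
and the program
\begin{align*}
\mathscr{P}_{\set{W}}:\quad\min_{\B{\mu},\B{\eta},\V{w}}\quad&
\B{\lambda}^\tr\B{\eta}-\B{\tau}^\tr\B{\mu}-\bar{\p}^\tr\V{w}\\
\text{s.t.}\quad&
\Phi(x,\cdot)^\tr\B{\mu}+\V{w}(x,\cdot)\in\set{L},\quad\forall x\in\set{X}\\
&\B{\eta}\succeq|\B{\mu}|,\quad\V{w}\in\set{W}.
\end{align*}

\begin{corollary}\label{cor-marg}
Suppose that \eqref{finite} holds on $\set{U}_{\set{W}}$, and let
$\B{\mu}^*,\B{\eta}^*,\V{w}^*$ solve $\mathscr{P}_{\set{W}}$. Then the optimal
value equals $H_\ell(\set{U}_{\set{W}})$, and every rule $\h^*$ with
\begin{equation*}
\B{\ell}_{\h^*}(x,y)+\Phi(x,y)^\tr\B{\mu}^*+\V{w}^*(x,y)\leq0,
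\quad\forall x,y
\end{equation*}
is an $\ell$-MRC for $\set{U}_{\set{W}}$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{apd-marg}.
\end{IEEEproof}

To fix marginals, let $\bar{\p}$ be any distribution that has the prescribed
ones. The functions $\rho(x)$, $\sigma(y)$, and $\rho(x)+\sigma(y)$ form three
spaces $\set{W}$, which fix the marginal of the instances, that of the labels,
and both. They give Theorems~5, 6, and~7 of \cite{MSP}, respectively. In the
first and third cases, \cite{MSP} eliminates $\rho(x)$ by setting it to its
largest feasible value. This choice is optimal because $\rho(x)$ appears only
in the constraint for $x$ and has coefficient $-\bar{\p}(x)\leq0$ in the
objective. Hence a solution of the reduced program, completed with that
$\rho$, solves $\mathscr{P}_{\set{W}}$.

\section{Relationship with existing proofs}

\begin{table}
\caption{Tools used to characterize MRCs}\label{tab}
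\centering
\begin{tabular}{llp{4.4cm}}
\toprule
Proof&Loss&Tools\\
\midrule
\cite{MazZanPer}&0-1&Minimax theorem, Lagrange duality\\[2pt]
\cite{MSP}&Convex&Auxiliary game, minimax theorem (twice), conjugate of the
entropy, Lagrange duality\\[2pt]
\cite{MazRomGru}&0-1&Fenchel duality (gives the minimax risk)\\[2pt]
This paper&Convex&One nearest point, argued in full\\
\bottomrule
\end{tabular}
\end{table}

The theorem compares three numbers, and the easy inequalities between them are
\begin{equation*}
H_\ell(\set{U})\ \leq\
\inf_{\h\in\T}\sup_{\p\in\set{U}}\ell(\h,\p)\ \leq\ v^*.
\end{equation*}
The earlier proofs known to us obtain the two equalities from separate general
theorems (see Table~\ref{tab}). Equality on the left is the minimax property
studied by Gr\"unwald and Dawid \cite{GruDaw}. In \cite{MazZanPer,MSP} it is
combined with Lagrange duality, and in \cite{FarTse} with a duality of Fenchel
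type. The most direct earlier route is that of \cite{MazRomGru}, which obtains
equality on the right by dualizing the inner maximization for each fixed rule.
That work also allows infinite sets of instances, which neither \cite{MSP} nor
this paper considers.

Section~\ref{sec-main} instead closes both gaps with one distribution. The set
$\set{K}$ lets the rule and the multipliers vary together, so the single
inequality \eqref{key} shows both that $\p_t$ is feasible and that no rule in
$\Tf$ does well against it. For this reason the entropy is never conjugated
and no minimum is exchanged with a maximum.

The individual ingredients are classical. The step leading to \eqref{angle} is
the usual proof of the separating hyperplane theorem, which von Neumann and
Morgenstern used for matrix games \cite{NeuMor}. Sets of vectors that dominate
a convex map are the standard device behind the theorem of the alternative of
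Fan, Glicksberg, and Hoffman \cite{FGH}, and they are close to the risk sets of
decision theory \cite{Fer}. Least-squares residuals serve as certificates for
linear inequalities in \cite{Dax,Con}. Describing a set of distributions by a
cone of functions is standard in imprecise probability \cite{Wal}. Whether an
entropy can be computed from finite loss vectors alone is examined for mixable
losses in \cite{MhaWil}.

\section{Conclusion}

The paper proves the duality between generalized maximum entropy and MRCs by
normalizing the shortest vector of one convex set. The argument applies to
general convex losses and relies on no general theorem of convex analysis or
game theory. It also singles out a maximum entropy distribution, covers fixed
marginals, and shows exactly what is required of losses with infinite values.

\appendices

\section{Proof of Corollary~\ref{cor-limit}}\label{apd-limit}
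\begin{IEEEproof}
By Theorem~\ref{main} and \eqref{finite}, the maximizers of $H_\ell$ over
$\set{U}$ form the set
\begin{equation*}
\set{M}=\{\p\in\set{U}:\ \ell(\h,\p)\geq v^*,\ \forall\h\in\Tf\}.
\end{equation*}
This set is nonempty, compact, and convex, so it has a unique element
$\hat{\p}$ of least norm. By Lemma~\ref{lem}, we have
$\hat{\p}^\tr\V{c}\geq v^*-t$ for all $\V{c}\in\set{K}$. Apply \eqref{angle}
to $\V{c}=\B{\ell}_{\h^*}-t\V{1}$ and divide by $\V{1}^\tr\V{u}$. Together with
\eqref{saddle} and the Cauchy--Schwarz inequality, this gives
\begin{align*}
\|\p_t\|\,\|\V{u}\|&\leq\ell(\h^*,\p_t)-t\leq v^*-t\\
&\leq\hat{\p}^\tr\V{u}\leq\|\hat{\p}\|\,\|\V{u}\|.
\end{align*}
Hence $\|\p_t\|\leq\|\hat{\p}\|$. Every limit point of $\p_t$ as
$t\uparrow v^*$ lies in $\set{M}$, so it equals $\hat{\p}$. Convergence follows
because $\set{U}$ is compact.
\end{IEEEproof}

\section{Proof of Corollary~\ref{cor-marg}}\label{apd-marg}
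\begin{IEEEproof}
Let $\set{W}_0=\{\V{w}\in\set{W}:\bar{\p}^\tr\V{w}=0\}$. Each
$\V{w}\in\set{W}$ can be written in exactly one way as $\V{w}_0+\nu\V{1}$ with
$\V{w}_0\in\set{W}_0$, and then $\nu=\bar{\p}^\tr\V{w}$. Append a basis of
$\set{W}_0$ to the components of $\Phi$, and append zeros to $\V{a}$ and
$\V{b}$. The resulting uncertainty set is $\set{U}_{\set{W}}$.

In the resulting program $\mathscr{P}$, the new components of $\B{\mu}$ and
$\B{\eta}$ do not enter the objective. The new components of $\B{\eta}$ can
therefore be dropped together with their constraints, while those of $\B{\mu}$
are the coordinates of an arbitrary $\V{w}_0\in\set{W}_0$. So the program is
$\mathscr{P}_{\set{W}}$, condition \eqref{rule} is the stated condition on
$\h^*$, and Theorem~\ref{main} applies.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Jay}
E.~T. Jaynes, ``Information theory and statistical mechanics,''
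\emph{Phys. Rev.}, vol.~106, no.~4, pp.~620--630, 1957.

\bibitem{GruDaw}
P.~D. Gr\"unwald and A.~P. Dawid, ``Game theory, maximum entropy, minimum
discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.},
vol.~32, no.~4, pp.~1367--1433, 2004.

\bibitem{FarTse}
F.~Farnia and D.~Tse, ``A minimax approach to supervised learning,'' in
\emph{Adv. Neural Inf. Process. Syst.}, 2016, arXiv:1606.02206.

\bibitem{Bon}
K.~Bondugula, S.~Mazuelas, A.~P\'erez, and A.~Liu, ``Minimax generalized
cross-entropy,'' 2026, arXiv:2603.19874.

\bibitem{MazZanPer}
S.~Mazuelas, A.~Zanoni, and A.~P\'erez, ``Minimax classification with 0-1 loss
and performance guarantees,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2020,
arXiv:2010.07964.

\bibitem{MSP}
S.~Mazuelas, Y.~Shen, and A.~P\'erez, ``Generalized maximum entropy for
supervised classification,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~4,
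pp.~2530--2550, 2022, arXiv:2007.05447.

\bibitem{MazRomGru}
S.~Mazuelas, M.~Romero, and P.~Gr\"unwald, ``Minimax risk classifiers with 0-1
loss,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023, arXiv:2201.06487.

\bibitem{NeuMor}
J.~von Neumann and O.~Morgenstern, \emph{Theory of Games and Economic
Behavior}. Princeton Univ. Press, 1944.

\bibitem{Dax}
A.~Dax, ``An elementary proof of Farkas' lemma,'' \emph{SIAM Rev.}, vol.~39,
no.~3, pp.~503--507, 1997.

\bibitem{FGH}
K.~Fan, I.~Glicksberg, and A.~J. Hoffman, ``Systems of inequalities involving
convex functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~8, pp.~617--622, 1957.

\bibitem{Fer}
T.~S. Ferguson, \emph{Mathematical Statistics: A Decision Theoretic Approach}.
Academic Press, 1967.

\bibitem{Con}
L.~Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot, ``Least squares solutions
of linear inequality systems: a pedestrian approach,'' \emph{RAIRO Oper. Res.},
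vol.~51, no.~3, pp.~567--575, 2017.

\bibitem{Wal}
P.~Walley, \emph{Statistical Reasoning with Imprecise Probabilities}.
Chapman and Hall, 1991.

\bibitem{MhaWil}
Z.~Mhammedi and R.~C. Williamson, ``Constant regret, generalized mixability,
and mirror descent,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2018,
arXiv:1802.06965.

\end{thebibliography}

\end{document}
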